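# Absence of Spurious Local Minima in Recurrent Kernel Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kernel adaptive filters are attractive because their error surface has no spurious local minima. Output feedback destroys the convexity behind this property. We prove that the property itself survives. Consider a Gaussian kernel network with output feedback, driven by any stationary input that does not repeat its values. If the network is stable and the Hessian of its mean-square error is nonnegative, then its output is the conditional mean of the target given its own regressor. Consequently, when the data come from a plant with feedback gain below one, every stable local minimum is global and every other stable stationary point is a strict saddle. The same holds for every exponentially stable plant once the network has enough delays, and an approximate version holds for finite dictionaries. For arbitrary input sequences, we also prove that projected real-time recurrent learning (RTRL) is globally $L_2$ stable on networks of gain below $1/\sqrt2$. Examples show that neither constant, $1$ or $1/\sqrt2$, can be increased.

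**Index Terms**—Kernel online learning, local minima, output error, real-time recurrent learning (RTRL), robust stability, sparsification.

## I. INTRODUCTION

Kernel adaptive filters learn a nonlinear map by minimizing a convex loss, while a sparsification rule limits their size [2]–[4]. Song *et al.* [1] added output feedback to this structure and trained it with a modified form of real-time recurrent learning (RTRL) [5]. Feedback gives a small network a long memory, but it makes the loss nonconvex.

The analysis in [1] avoids the nonconvexity in two ways. Its hyperparameter matrix makes the recurrent part of the update parallel to the feedforward gradient [1, (19), (22)]. Its ideal output is also evaluated at the regressor of the learner [1, (8)], whereas a real plant feeds back its own output. This leaves open whether the true recurrent gradient can stop at a wrong model.

The question is classical for linear recursive filters [6]. Stearns [7] conjectured that the error surface is unimodal when the input is white and the order is sufficient. Söderström and Stoica [8] proved this under an extra condition on the orders, and Fan and Nayeri [9] disproved it in general. Colored inputs also produce false minima [10]. Global convergence is known under positive real or sector conditions, for the update without the recurrent term [11] and for gradient descent [12].

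Less is known for nonlinear recurrent networks. The results in [13] and [14] concern the fit to a finite training set, under rank conditions or near a random initialization. RTRL is known to converge locally [15], or to a stationary point [16], and the error caused by its outdated derivatives has been bounded [17]. None of these results excludes false minima of the expected loss.

In this paper, we show that a sufficiently rich kernel removes those minima. The main result is Proposition 1, which holds for an arbitrary target, together with its consequence for plants in Proposition 2. It requires neither a white input nor a sector condition on the learner. To our knowledge, it is the first result of this kind for nonlinear networks with output feedback. Proposition 3 gives a version for finite dictionaries, and Proposition 4 gives a global robust stability bound for the online algorithm.

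The main proof uses the feedback loop as a communication channel. At one step, the network adds a small, rapidly oscillating message to its output. At a later step, it demodulates the message. The benefit grows with the carrier frequency and the cost does not, so any unused information creates negative curvature. Signaling through an action is the idea of Witsenhausen's example [18], and extracting an equality from a second variation by fast oscillations is familiar from Goh's condition [19]. Proposition 4 extends the angle condition of [12] to nonlinear online learning by means of conic sectors [20].

## II. RECURRENT KERNEL ONLINE LEARNING

### A. Kernel Network With Output Feedback

The network has a scalar input $u_t$ and the output

$$y_t=f(x_t),\qquad x_t=(y_{t-1},\dots,y_{t-d},u_t,\dots,u_{t-l})\in\mathbb R^n \tag{1}$$

where $1\le d\le l$. The function $f$ belongs to the reproducing kernel Hilbert space $\mathcal H$ of a kernel $k$. We write $\partial_i$ for the derivative with respect to the $i$th delayed output.

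We call $k$ *$C^1$-universal* if

1. $k(x,x)\le1$, and $\mathcal H$ embeds continuously in the space of functions with bounded continuous derivatives up to order three;
2. every compactly supported $C^1$ function is a limit of elements of $\mathcal H$ in the $C^1$ norm.

The Gaussian kernel of any width is $C^1$-universal, as are the Matérn kernels of smoothness greater than three. Indeed, their spaces contain all functions with a smooth, compactly supported Fourier transform, and these functions are dense in the Schwartz space.

A *plant* is a system $y_t^*=f^*(x_t^*)$ of the form (1) that feeds back its own outputs. Unless stated otherwise, $f^*$ need not belong to $\mathcal H$. A plant or network has *gain* at most $\rho$ if there are weights $\pi_i\ge0$ with $\sum_i\pi_i=1$ such that

$$|f(\mathbf y,\mathbf u)-f(\mathbf y',\mathbf u)|^2\le\rho^2\sum_{i=1}^d\pi_i(\mathbf y_i-\mathbf y_i')^2 \tag{2}$$

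for all $\mathbf y,\mathbf y'\in\mathbb R^d$ and all input windows $\mathbf u$ that occur. For $d=1$, the gain is the Lipschitz constant in the delayed output.

### B. Loss Function and Its Derivatives

Let the input and the target $z_t$ be jointly stationary, with $Ez_0^2<\infty$. Time-series prediction is the case $u_t=z_{t-1}$. The best causal prediction of the target is

$$m_t=E[z_t\mid u_t,u_{t-1},\dots].$$

We call the input *nonrepeating* if $P(u_0=u_j)=0$ for every $j\ge1$. Any input becomes nonrepeating after adding an arbitrarily small independent, identically distributed (i.i.d.) dither with a density.

A *steady state* is a solution of (1) in which $y_t$ is a fixed measurable function of $(u_t,u_{t-1},\dots)$. Along a steady state, put $a_{t,i}=\partial_if(x_t)$ and $(Aw)_t=\sum_i a_{t,i}w_{t-i}$. The impulse response of the linearized network is

$$M_{t,0}=1,\qquad M_{t,j}=\sum_{i=1}^{\min(d,j)}a_{t,i}M_{t-i,j-i}.$$

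A *stable network* is a function $f\in\mathcal H$ together with a steady state for which, almost surely,

$$|M_{t,j}|\le C_0\theta^j\quad(j\ge0) \tag{3}$$

for some constants $C_0$ and $\theta\in(0,1)$. This places no upper limit on the gain. Under (3), $I-A$ has the inverse $(Rw)_t=\sum_{j\ge0}M_{t,j}w_{t-j}$ on bounded stationary processes.

Regard (1) as an equation in the Banach space of bounded measurable functions of the input history. It is $C^2$ in $(f,y)$, and its derivative in $y$ is $I-A$. By the implicit function theorem, the steady state continues in a $C^2$ manner to all nearby networks. The loss

$$J(f)=\tfrac12Ee_0^2,\qquad e_t=z_t-y_t$$

is therefore $C^2$ near $f$.

Along $f+\tau h$, the first two derivatives of the output at $\tau=0$ satisfy

$$\begin{aligned}
((I-A)\dot y)_t&=h(x_t),\\
((I-A)\ddot y)_t&=2\sum_p\partial_ph(x_t)\dot y_{t-p}+\sum_{p,q}\partial_p\partial_qf(x_t)\dot y_{t-p}\dot y_{t-q}.
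\end{aligned}$$

Define the backpropagated error $\xi_t=\sum_{j\ge0}M_{t+j,j}e_{t+j}$. By stationarity,

$$E[e_0(Rw)_0]=E[\xi_0w_0] \tag{4}$$

for every bounded process $w$ that is jointly stationary with the data. Hence $J'(f)h=-E[\xi_0h(x_0)]$. The second derivative $Q(h)=E\dot y_0^2-E[e_0\ddot y_0]$ equals

$$\begin{aligned}
Q(h)={}&E\dot y_0^2-\sum_{p,q}E\big[\xi_0\,\partial_p\partial_qf(x_0)\,\dot y_{-p}\dot y_{-q}\big]\\
&-2\sum_{p=1}^d\sum_{j\ge0}E\big[\xi_0M_{-p,j}\,\partial_ph(x_0)\,h(x_{-p-j})\big].
\end{aligned}\tag{5}$$

At a local minimum, $Q\ge0$ on $\mathcal H$. A stationary point with $Q(h)<0$ for some $h\in\mathcal H$ is a *strict saddle*.

### C. RTRL Algorithm With Sparsification

Fix a learning rate $\eta>0$, a threshold $\zeta\ge0$, and a closed convex set $\mathcal C\subseteq\mathcal H$ with nearest-point projection $\Pi$.

**Algorithm**

Start from $f_1\in\mathcal C$, with $D_t=0$ for $t\le0$. At each time $t\ge1$, perform the following steps.

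- Compute $y_t=f_t(x_t)$, $e_t=z_t-y_t$, and $a_{t,i}=\partial_if_t(x_t)$.
- If the distance from $k(\cdot,x_t)$ to the span of the dictionary exceeds $\zeta$, add it to the dictionary. Let $\hat k_t$ be its orthogonal projection onto the resulting span.
- Choose a recurrent hyperparameter $\lambda_t\in[0,1]$, and update

$$D_t=\hat k_t+\lambda_t\sum_{i=1}^da_{t,i}D_{t-i},\qquad f_{t+1}=\Pi(f_t+\eta e_tD_t). \tag{6}$$

The second step is the approximate linear dependence (ALD) test of [2]. With $\lambda_t=1$ and $\zeta=0$, (6) is projected RTRL. For frozen weights in a stable steady state, its mean update direction $E[e_tD_t]$ is $-\nabla J$.

## III. LOCAL MINIMA, SPARSIFICATION AND ROBUST STABILITY

### A. Analysis of the Error Surface

Throughout this subsection, the kernel is $C^1$-universal and the input is nonrepeating. For random variables, $\|\cdot\|$ is the root-mean-square norm.

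**Proposition 1:** Let $f$ be a stable network with $Q(h)\ge0$ for all $h\in\mathcal H$. Then

$$E[\xi_t\mid x_t,x_{t-i}]=0,\qquad 1\le i\le d \tag{7}$$

and

$$y_t=E[z_t\mid x_t]. \tag{8}$$

*Proof:* Formula (5) defines a quadratic form that is continuous in the $C^1$ norm. By universality, $Q(h)\ge0$ for every compactly supported $C^1$ function $h$.

Fix $i\in\{1,\dots,d\}$ and smooth, compactly supported functions $g,\psi$ on $\mathbb R^n$. Denote the coordinates of a point $x$ by $(y^{(1)},\dots,y^{(d)},u^{(0)},\dots,u^{(l)})$. For $N\ge1$, $\omega_1,\omega_2\in[N,2N]$, and $\varphi\in[0,2\pi]$, set

$$\begin{aligned}
h(x)={}&\psi(x)\cos\big(\omega_1f(x)+\omega_2u^{(0)}+\varphi\big)\\
&+g(x)\sin\big(\omega_1y^{(i)}+\omega_2u^{(i)}+\varphi\big).
\end{aligned}\tag{9}$$

Let $\Theta_t=\omega_1y_t+\omega_2u_t+\varphi$. Since $f(x_t)=y_t$, we have

$$h(x_t)=\psi(x_t)\cos\Theta_t+g(x_t)\sin\Theta_{t-i} \tag{10}$$

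$$\partial_ph(x_0)=\omega_1\big[\mathbf 1_{p=i}\,g(x_0)\cos\Theta_{-i}-a_{0,p}\psi(x_0)\sin\Theta_0\big]+O(1). \tag{11}$$

Here and below, the implied constants depend only on $d$, $C_0$, $\theta$, $E|z_0|$, the $C^2$ norm of $f$, and the $C^1$ norms of $g$ and $\psi$ on the set of regressors.

The function $h$ is bounded independently of $N$, and hence so is $\dot y$. The first line of (5) is therefore $O(1)$, as is the contribution of the remainder in (11).

By (10) and (11), the rest of $\partial_ph(x_0)h(x_{-p-j})$ consists of four terms. Each is $\omega_1$ times a bounded amplitude, which does not depend on $(\omega_1,\omega_2,\varphi)$, times a sinusoid of $\Theta_s$ and a sinusoid of $\Theta_t$. The four pairs $(s,t)$ are

$$(-i,-i-j),\quad(-i,-2i-j),\quad(0,-p-j),\quad(0,-p-j-i)$$

where the first two occur only for $p=i$. We have $s=t$ only for the first pair with $j=0$. That term is

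$$\omega_1\,g(x_0)\psi(x_{-i})\cos^2\Theta_{-i}.$$

Now average uniformly over $\omega_1$, $\omega_2$, and $\varphi$. The last display averages to $(3N/4)g(x_0)\psi(x_{-i})$.

When $s\ne t$, averaging the two sinusoids over $\varphi$ leaves $\pm\frac12$ times the sine or cosine of

$$\Theta_s-\Theta_t=\omega_1(y_s-y_t)+\omega_2(u_s-u_t).$$

The average of this expression over $\omega_2$ has modulus at most $\min\{1,1/(N|u_s-u_t|)\}$. For these pairs, $\max(1,j)\le|s-t|\le j+2d$. By (3) and stationarity, their total contribution to (5) is $O(N\beta(N))$, where

$$\beta(N)=\sum_{j\ge1}\theta^j\,E\min\Big\{1,\frac1{N|u_0-u_j|}\Big\}.$$

Since $M_{-i,0}=1$, the average $\overline Q$ of $Q(h)$ satisfies

$$\overline Q=-\frac{3N}{2}E[\xi_0\,g(x_0)\psi(x_{-i})]+O\big(1+N\beta(N)\big). \tag{12}$$

The input is nonrepeating, so $\beta(N)\to0$ by dominated convergence. Divide (12) by $N$, use $\overline Q\ge0$, and let $N\to\infty$. This gives $E[\xi_0g(x_0)\psi(x_{-i})]\le0$, and replacing $g$ by $-g$ gives equality. Products of such test functions determine a finite signed measure on $\mathbb R^n\times\mathbb R^n$, which proves (7).

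Finally, let $\psi$ be bounded and measurable. Apply (4) to the process $w_t=\psi(x_t)-\sum_ia_{t,i}\psi(x_{t-i})$, for which $(Rw)_t=\psi(x_t)$. We obtain

$$E[e_0\psi(x_0)]=E[\xi_0\psi(x_0)]-\sum_{i=1}^dE[\xi_0\,\partial_if(x_0)\,\psi(x_{-i})]. \tag{13}$$

Every term on the right vanishes by (7). Thus $E[e_0\mid x_0]=0$, which is (8). ∎

*Remark 1:* No model of the target was assumed. By (8), every stable local minimum is at least as accurate as every feedforward filter of $u_t,\dots,u_{t-l}$. Moreover, $E[e_tk(\cdot,x_t)]=0$ there. Every stable local minimum thus remains an equilibrium of the mean update when the recurrent term is switched off. This supports the ON–OFF design of [1].

**Proposition 2:** Let $f$ be a stable network with $Q\ge0$ on $\mathcal H$, and let $y^*$ be a square-integrable steady state of a plant $f^*$.

1. If the plant has the form (1) and gain at most $\rho_*<1$, then

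$$\|m_0-y_0\|\le\frac{1+\rho_*}{1-\rho_*}\,\|m_0-y_0^*\|. \tag{14}$$

2. Suppose in addition that $z_t=y_t^*+v_t$ with $E[v_t\mid u_t,u_{t-1},\dots]=0$. Then $y_t=y_t^*$ almost surely. Hence every stable local minimum of $J$ is global, and every stable stationary point that is not a global minimum is a strict saddle.

3. The gain condition in 2) can be replaced by exponential stability. Suppose that the plant has $d_0$ output delays and $l_0$ input delays, and that any two of its solutions driven by the given input satisfy
$$|y'_{t+j}-y''_{t+j}|\le C_1\theta_1^j\Big(\sum_{i=1}^{d_0}|y'_{t-i}-y''_{t-i}|^2\Big)^{1/2},\qquad j\ge0$$
with $\theta_1<1$. Choose $j$ with $C_1\theta_1^j\sqrt{d_0}<1$. Then the conclusions of 2) hold whenever $d\ge d_0+j$ and $l\ge\max(d,l_0+j)$.

*Proof:* The regressor is a function of the input history, so (8) gives $y_0=E[m_0\mid x_0]$. Thus $y_0$ is at least as close to $m_0$ as any other function of $x_0$, including $f^*(x_0)$. By (2) and stationarity, $\|y_0^*-f^*(x_0)\|\le\rho_*\|y_0^*-y_0\|$. Therefore,

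$$\|m_0-f^*(x_0)\|\le(1+\rho_*)\|m_0-y_0^*\|+\rho_*\|m_0-y_0\|. \tag{15}$$

The left side is at least $\|m_0-y_0\|$, which proves (14).

In 2), we have $m_t=y_t^*$, so (14) gives $y_t=m_t$. No causal predictor has a smaller loss.

For 3), iterate the plant equation to express $y_t^*$ through $y^*_{t-j-1},\dots,y^*_{t-j-d_0}$ and $u_t,\dots,u_{t-j-l_0}$. The result is a plant of the form (1) with gain at most $C_1\theta_1^j\sqrt{d_0}<1$, to which 2) applies. ∎

*Remark 2:* Richness of the kernel is essential. Let the input alternate between two dithered levels, and take the one-weight model $f=\alpha\phi$, with $\phi=1$ at the first level and $\phi=y_{t-1}-3$ at the second. Every such network is stable. For the zero plant, $J=\frac14\alpha^2(1+(\alpha-3)^2)$, which has a spurious local minimum at $\alpha=5/2$.

A sufficiently fine finite dictionary is nevertheless enough for any prescribed accuracy.

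**Proposition 3:** Suppose that the input is bounded. Let $f^*$ be a $C^1$ plant as in Proposition 2, part 1). Fix $B$, $C_0$, $\theta$, and $\varepsilon>0$, and let $K$ be a compact box with nonempty interior that contains all regressors of networks with $\|f\|_{\mathcal H}\le B$.

There exist $\zeta,\kappa>0$ with the following property. Let $V$ be the span of any dictionary such that $\operatorname{dist}(k(\cdot,x),V)\le\zeta$ for all $x\in K$. Then every stable network satisfying $\|f\|_{\mathcal H}\le B$ and (3) either has

$$\|m_0-y_0\|\le\frac{1+\rho_*}{1-\rho_*}\|m_0-y_0^*\|+\varepsilon \tag{16}$$

or admits a direction $h\in V$ with $Q(h)<-\kappa\|h\|_{\mathcal H}^2$.

*Proof:* Assume that $Q(h)\ge-\kappa\|h\|_{\mathcal H}^2$ on $V$. For fixed $N$, let $\mathcal T$ be the set of functions (9) on $K$ obtained from all $\|f\|_{\mathcal H}\le B$, all $i,\omega_1,\omega_2,\varphi$, and the pairs

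$$(g,\psi)=(\pm(f^*-f),\,1)\quad\text{or}\quad(\pm\partial_if,\ f^*-f).$$

The ball of $\mathcal H$ is precompact in $C^2(K)$ by the Arzelà–Ascoli theorem, so $\mathcal T$ is precompact in $C^1(K)$. The forms $Q$ are bounded on $C^1(K)$ uniformly over the networks considered.

By universality, finitely many functions $h_j\in\mathcal H$ approximate all of $\mathcal T$ to any given accuracy in $C^1(K)$. Let $P$ be the orthogonal projection onto $V$. Then $\|Ph_j\|_{\mathcal H}\le\|h_j\|_{\mathcal H}$ and $|h_j-Ph_j|\le\zeta\|h_j\|_{\mathcal H}$ on $K$. The differences $h_j-Ph_j$ are also bounded in $C^2(K)$. They therefore tend to zero in $C^1(K)$ as $\zeta\to0$, uniformly over the dictionaries. Choosing the $h_j$, then $\zeta$, and then $\kappa$, we obtain

$$Q(h)\ge-\kappa\max_j\|h_j\|_{\mathcal H}^2-\tfrac12\ge-1\qquad\text{for all }h\in\mathcal T.$$

The derivations of (12) and (13) did not use $Q\ge0$. Together they now give

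$$|E[e_0(f^*-f)(x_0)]|\le C\big(N^{-1}+\beta(N)\big)$$

with $C$ independent of $N$ and of the network. Choose $N$ at the outset so that the right side is at most $(1-\rho_*)\varepsilon^2$.

Put $X=\|m_0-y_0\|$ and $Y=\|m_0-y_0^*\|$. By (15),

$$\begin{aligned}
X^2&=E[(m_0-y_0)(m_0-f^*(x_0))]+E[e_0(f^*-f)(x_0)]\\
&\le X\big((1+\rho_*)Y+\rho_*X\big)+(1-\rho_*)\varepsilon^2.
\end{aligned}$$

This implies (16). ∎

*Remark 3:* Within the stated bounds, (16) holds at every local minimum over $V$. It remains true if a penalty $\frac{\kappa'}2\|f\|_{\mathcal H}^2$ with $0\le\kappa'\le\kappa$ is added to the loss. Negative curvature is the property used to show that gradient methods avoid saddles [21]. It does not prevent the weights from growing without bound or losing their stability margin, so the online algorithm needs a separate analysis.

### B. Conic Sector Analysis of the Online Algorithm

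In this subsection, the input is an arbitrary sequence and the kernel need not be universal. We require only that the networks be differentiable in the delayed outputs and that $\|\hat k_t\|_{\mathcal H}\le1$.

Let $z_t=y_t^*+v_t$, where $v_t$ is an arbitrary disturbance. The plant $f^*\in\mathcal C$ has gain at most $\rho_*$ and the same initial outputs as the learner. Assume that the hyperparameters satisfy

$$\Big|\lambda_t\sum_ia_{t,i}w_i\Big|^2\le r^2\sum_i\pi_iw_i^2\qquad\text{for all }t\text{ and }w\in\mathbb R^d \tag{17}$$

for fixed weights $\pi_i\ge0$ that sum to one. One such choice is $\lambda_t=\min\{1,r/(d\sum_ia_{t,i}^2)^{1/2}\}$. Let $\Delta$ be the diameter of $\mathcal C$, with the convention $\zeta\Delta=0$ if $\zeta=0$, and write $\tilde f_t=f^*-f_t$.

**Proposition 4:** Suppose that $r^2+\rho_*^2<1$, and set

$$G=\frac1{1-r},\qquad\gamma=\frac{1-\rho_*}{1+r}\Big(\sqrt{(1-r^2)(1-\rho_*^2)}-r\rho_*\Big)>0.$$

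If $\eta\le\gamma/(24dG^3)$, then for every $f_1\in\mathcal C$ and every $T$,

$$\sum_{t=1}^T(y_t^*-y_t)^2+\frac{\|\tilde f_{T+1}\|_{\mathcal H}^2}{\gamma\eta}\le\frac{\|\tilde f_1\|_{\mathcal H}^2}{\gamma\eta}+\frac{9G^2}{\gamma^2}\Big(\sum_{t=1}^Tv_t^2+\zeta^2\Delta^2T\Big). \tag{18}$$

In particular, (18) holds for the full recurrent gradient, $\lambda_t=1$, if all members of $\mathcal C$ satisfy (2) with common weights and $\rho<1/\sqrt2$.

*Proof:* Norms and inner products of sequences are taken in $\mathbb R^T$, and error terms with indices $t\le0$ are zero. Condition (17) gives $\lambda_t\sum_i|a_{t,i}|\le r$. Hence $\|D_t\|_{\mathcal H}\le G$ and $\|f_{t+1}-f_t\|_{\mathcal H}\le\eta G|e_t|$. It also shows that the operator $(Lw)_t=\lambda_t\sum_ia_{t,i}w_{t-i}$ has norm at most $r$.

Define

$$\delta_t=y_t^*-y_t,\qquad b_t=\tilde f_t(x_t),\qquad s_t=\langle D_t,\tilde f_t\rangle_{\mathcal H}$$

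and $W=(\|\tilde f_1\|_{\mathcal H}^2-\|\tilde f_{T+1}\|_{\mathcal H}^2)/(2\eta)$. The projection $\Pi$ does not increase the distance to $f^*$. Expanding that squared distance in (6) and summing gives

$$\langle e,s\rangle\le W+\tfrac12\eta G^2\|e\|^2. \tag{19}$$

The recursion for $D_t$ gives $s=b+Ls+q$, where

$$q_t=\langle\hat k_t-k(\cdot,x_t),\tilde f_t\rangle_{\mathcal H}+\lambda_t\sum_ia_{t,i}\langle D_{t-i},f_{t-i}-f_t\rangle_{\mathcal H}.$$

The first term comes from sparsification and the second from the outdated derivatives. They satisfy $|q_t|\le\zeta\Delta+\eta G^2\sum_{i=1}^d|e_{t-i}|$. With $s^0=(I-L)^{-1}b$ and $Z=\zeta\Delta\sqrt T$, it follows that

$$\|s-s^0\|\le GZ+\eta dG^3\|e\|. \tag{20}$$

Next, $\delta_t-b_t=f^*(x_t^*)-f^*(x_t)$ and $s^0-b=Ls^0$. These give the two sector conditions

$$\|\delta-b\|\le\rho_*\|\delta\|,\qquad\|s^0-b\|\le r\|s^0\|.$$

In particular, $\frac{1-\rho_*}{1+r}\|\delta\|\le\|s^0\|\le2G\|\delta\|$. If $\delta\ne0$, the angle between $\delta$ and $b$ is at most $\arcsin\rho_*$, and the angle between $s^0$ and $b$ is at most $\arcsin r$. The sum of these bounds is less than $\pi/2$, because $r^2+\rho_*^2<1$. Taking its cosine yields

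$$\langle\delta,s^0\rangle\ge\gamma\|\delta\|^2. \tag{21}$$

Since $e=\delta+v$, (19)–(21) imply

$$\gamma\|\delta\|^2\le W+2G\|v\|\|\delta\|+GZ\|e\|+\tfrac32\eta dG^3\|e\|^2.$$

The second term on the right is at most $\frac\gamma4\|\delta\|^2+\frac{4G^2}\gamma\|v\|^2$. By the bound on $\eta$, the last two terms together are at most

$$\frac\gamma8\|e\|^2+\frac{4G^2}{\gamma}Z^2\le\frac\gamma4\big(\|\delta\|^2+\|v\|^2\big)+\frac{4G^2}\gamma Z^2.$$

Rearranging and using $\gamma\le1\le G$ proves (18). For the last assertion, differentiating (2) gives (17) with $r=\rho$, and we may take $\rho_*=\rho$. ∎

*Remark 4:* Inequality (18) requires no excitation and no initialization near the plant. Its last term bounds the cost of sparsification, the counterpart of the structure update error in [1]. If $\zeta=0$ and the disturbance has finite energy, the weights stay bounded and the output error tends to zero.

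## IV. EXAMPLES

### A. A Spurious Minimum at Every Plant Gain Above One

**Proposition 5:** Let $\rho_*>1$ and $2\le d\le l$. For each statement below, there are a bounded, stationary, nonrepeating input and a plant of gain at most $\rho_*$ that forgets its initial state in finite time, such that the statement holds with $z_t=y_t^*$.

1. For every $C^1$-universal kernel, some stable network has $J>0$, $J'=0$, and $Q\ge0$.
2. For a Matérn kernel of smoothness greater than three, some stable network is a local minimum with $J>0$, while another has $J=0$.

*Proof:* We first construct the plant. Choose $\mu>1$ with $\mu^2<\rho_*$, a small $\alpha>0$, and an integer $p$ with $\mu^p\alpha^2\ge1$ and $2p\ge l+d$. Divide time into periods with phases $0,\dots,2p+2$, using a uniformly random origin. Each period carries an independent fair sign $b$.

An integer symbol $\sigma_t$ displays the phase. At phases 1 and 2 only, it also displays $b$. The input is $u_t=3\sigma_t+c_t$, where the $c_t$ are i.i.d., uniform on $[-1,1]$, and independent of the symbols. Consider

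$$s_t=\begin{cases}
\alpha\big[(|s_{t-2}|+s_{t-1})/(\mu^p\alpha^2)-3\big],&\text{phase }0\\
\alpha(3+b)s_{t-1},&\text{phase }1\\
\alpha(3+b)(\alpha-|s_{t-2}|),&\text{phase }2\\
\mu s_{t-2},&\text{otherwise.}
\end{cases}\tag{22}$$

Whatever the value at phase 0, the values at phases 1 and 2 satisfy $|s_1|+s_2=\alpha^2(3+b)$. The next period therefore starts at $\alpha b$. In steady state, $s_t$ takes finitely many values and equals the previous period's sign times a function of the phase and the current sign. The previous sign was last displayed at least $2p+1$ steps earlier. Hence

$$E[s_t\mid\sigma_t,\dots,\sigma_{t-l-d},\ (c_j)_{j\in\mathbb Z}]=0,\qquad Es_t^2>0. \tag{23}$$

For small $\epsilon'>0$, there is a $\mu$-Lipschitz function $q_{\epsilon'}$ with $|q_{\epsilon'}(y)-y|\le\epsilon'$ that equals $s$ on $[s-\epsilon',s+\epsilon']$ for every steady-state value $s$. Define the plant by (22), with two changes. Pass the fed-back values through $q_{\epsilon_1}$ at phases 1 and 2 and through $q_{\epsilon_2}$ at the other phases, and add $\epsilon c_{t-l}$ to the output. Here $0\le\epsilon<\epsilon_2\ll\epsilon_1$.

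Then $y_t^*=s_t+\epsilon c_{t-l}$ is a steady state. From any initial state, the output at phase 0 after a full period is $\alpha b+O(\epsilon_2)$, and $q_{\epsilon_1}$ restores the exact value. Thus the initial state is forgotten in finite time.

Take $\pi_2=\mu^4/\rho_*^2$ and $\pi_1=1-\pi_2>0$. The last line of the modified recursion satisfies (2). The other lines have Lipschitz constants $O(\alpha)$, so they satisfy (2) when $\alpha$ is small.

For 1), take $\epsilon=0$ and $f=0$. Then $A=0$ and $\xi_t=e_t=s_t$. By (23) and (5), $J'=0$ and $Q(h)=Eh(x_0)^2\ge0$.

For 2), take $\epsilon>0$. The Matérn space contains all smooth, compactly supported functions. Near its regressors, the plant is smooth and has zero feedback derivatives, so some stable network has $J=0$.

Now choose $f\in\mathcal H$ equal to $\epsilon c_{t-l}$, viewed as a function of $u_{t-l}$, on a neighborhood of all regressors whose outputs lie in $[-1,1]$. This network is stable and has $e_t=s_t$. The fed-back coordinates of $x_t$ are independent, uniform on $[-\epsilon,\epsilon]$, and independent of its input coordinates.

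Let $y+w$ be the steady state of $f+h$. Put $\tau=\|h\|_{C^2}$ and $\nu=\|h(x_0)\|$. For small $h$, we have $\|w_0-h(x_0)\|\le C\tau\|w_0\|$, so $\nu/2\le\|w_0\|\le2\nu$. Taylor's formula gives

$$w_t=h(x_t)+\sum_i\partial_ih(x_t)w_{t-i}+\varrho_t,\qquad E|\varrho_t|\le C\tau\nu^2.$$

Substitute this expansion once into itself. By (23), $s_0$ is orthogonal to $h(x_0)$ and to each $\partial_ih(x_0)h(x_{-i})$. Hölder's inequality then gives

$$|E[s_0w_0]|\le C\nu\max_i\big(E|\partial_ih(x_0)|^4\big)^{1/2}+C\tau\nu^2.$$

On a bounded interval $I$, the Gagliardo–Nirenberg inequality [22] gives $\int_I|\phi'|^4\le C_I\|\phi\|_{C^2}^2\int_I\phi^2$. Applying it in the $i$th coordinate and averaging over the others yields $E|\partial_ih(x_0)|^4\le C\tau^2\nu^2$. Therefore,

$$J(f+h)-J(f)=\tfrac12\|w_0\|^2-E[s_0w_0]\ge\big(\tfrac18-C\tau\big)\nu^2\ge0$$

for all sufficiently small $h\in\mathcal H$. ∎

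### B. A Trap for Projected RTRL Above Gain $1/\sqrt2$

**Proposition 6:** For every $\rho\in(1/\sqrt2,1)$, there are a kernel with three weights, a plant of gain $\rho$ in its space, and a periodic input with the following property. Let $\mathcal C$ be the set of all networks of gain at most $\rho$, and take $\lambda_t=1$, $\zeta=0$, and $v_t=0$. For suitable initial weights and every sufficiently small $\eta$, the error exceeds one in every period.

*Proof:* Let $d=1$ and

$$f(x_t)=\alpha_0\mathbf 1_{u_t=0}+\alpha_1y_{t-1}\mathbf 1_{u_t=1}+\alpha_2y_{t-1}\mathbf 1_{u_t=2}$$

with the Euclidean norm on the weights. Then $\Pi$ clips $\alpha_1$ and $\alpha_2$ to $[-\rho,\rho]$.

Since $\rho^2>1/2$, we can choose $p$ with $S=\sum_{j=1}^p\rho^{2j}>1$. The input repeats the block $(0,1,2,\dots,2)$ of length $p+1$. The plant has weights $(1,\rho,\rho)$, so its output at phase $j$ is $\rho^j$.

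Suppose that a period starts with weights $(-w,-\rho,\rho)$, where $0<w<1$. At phase 0, we have $y_0=-w$, $e_0=1+w$, and $D_0=(1,0,0)$. By induction on the phase $j\ge1$,

$$y_j=\rho^jw,\qquad e_j=\rho^j(1-w),\qquad D_j=\big(-\rho^j,\ -\rho^{j-1}w,\ (j-1)\rho^{j-1}w\big).$$

Indeed, $e_j>0$, so no update moves $\alpha_1$ or $\alpha_2$ inward, and clipping returns them to $-\rho$ and $\rho$. All outputs lie in $[-1,1]$, so $\|\hat k_t\|_{\mathcal H}\le1$.

Over the period, $w$ becomes

$$w+\eta\big[(S-1)-(S+1)w\big].$$

For $\eta\le1/(S+1)$, this iteration stays in $(0,1)$ and converges to $(S-1)/(S+1)$. Thus $e_0>1$ in every period. ∎

In this example, the network stores its memory with the wrong sign and corrects the sign one step later. Above gain $1/\sqrt2$, the later benefit of the memory outweighs its immediate cost.

## V. CONCLUSION

For a Gaussian kernel network with output feedback and a nonrepeating stationary input, every stable local minimum of the expected loss outputs the conditional mean of the target given the network's own regressor. This excludes spurious stable minima for all plants of gain below one, and for all exponentially stable plants when enough delays are used. Projected RTRL is globally $L_2$ stable below gain $1/\sqrt2$.

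Neither constant can be increased in the stated generality. For the Gaussian kernel specifically, our example above gain one gives a nonoptimal stationary point with a nonnegative Hessian, and we have not shown that $1/\sqrt2$ is optimal. Whether unconstrained RTRL keeps its weights bounded and its network stable remains open.

## REFERENCES

[1] Q. Song, X. Zhao, H. Fan, and D. Wang, "Robust recurrent kernel online learning," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 28, no. 5, 2017.

[2] Y. Engel, S. Mannor, and R. Meir, "The kernel recursive least-squares algorithm," *IEEE Trans. Signal Process.*, vol. 52, no. 8, 2004.

[3] W. Liu, P. P. Pokharel, and J. C. Príncipe, "The kernel least-mean-square algorithm," *IEEE Trans. Signal Process.*, vol. 56, no. 2, 2008.

[4] C. Richard, J. C. M. Bermudez, and P. Honeine, "Online prediction of time series data with kernels," *IEEE Trans. Signal Process.*, vol. 57, no. 3, 2009.

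[5] R. J. Williams and D. Zipser, "A learning algorithm for continually running fully recurrent neural networks," *Neural Comput.*, vol. 1, no. 2, 1989.

[6] C. R. Johnson, Jr., "Adaptive IIR filtering: Current results and open issues," *IEEE Trans. Inf. Theory*, vol. 30, no. 2, 1984.

[7] S. D. Stearns, "Error surfaces of recursive adaptive filters," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 29, no. 3, 1981.

[8] T. Söderström and P. Stoica, "Some properties of the output error method," *Automatica*, vol. 18, no. 1, 1982.

[9] H. Fan and M. Nayeri, "On error surfaces of sufficient order adaptive IIR filters: Proofs and counterexamples to a unimodality conjecture," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, no. 9, 1989.

[10] T. Söderström, "On the uniqueness of maximum likelihood identification," *Automatica*, vol. 11, no. 2, 1975.

[11] I. D. Landau, "Unbiased recursive identification using model reference adaptive techniques," *IEEE Trans. Autom. Control*, vol. 21, no. 2, 1976.

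[12] M. Hardt, T. Ma, and B. Recht, "Gradient descent learns linear dynamical systems," *J. Mach. Learn. Res.*, vol. 19, no. 29, 2018.

[13] M. Bianchini, M. Gori, and M. Maggini, "On the problem of local minima in recurrent neural networks," *IEEE Trans. Neural Netw.*, vol. 5, no. 2, 1994.

[14] Z. Allen-Zhu, Y. Li, and Z. Song, "On the convergence rate of training recurrent neural networks," in *Proc. NeurIPS*, 2019.

[15] P.-Y. Massé and Y. Ollivier, "Convergence of online adaptive and recurrent optimization algorithms," arXiv:2005.05645, 2020.

[16] S. C.-H. Lam, J. Sirignano, and K. Spiliopoulos, "Convergence analysis of real-time recurrent learning (RTRL) for a class of recurrent neural networks," arXiv:2501.08040, 2025.

[17] N. Farr, A. Reddi, C. D'Eramo, and J. Peters, "Streaming reinforcement learning under partial observability with real-time recurrent learning," arXiv:2605.24709, 2026.

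[18] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, 1968.

[19] B. S. Goh, "Necessary conditions for singular extremals involving multiple control variables," *SIAM J. Control*, vol. 4, no. 4, 1966.

[20] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Trans. Autom. Control*, vol. 11, no. 2, 1966.

[21] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. COLT*, 2016.

[22] L. Nirenberg, "On elliptic partial differential equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 13, no. 2, 1959.
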